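\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{coro}[lem]{Corollary}
\newtheorem{de}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}

\title{Symmetrization of Regression Losses when the Label Corruption is Unknown and Instance-Dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-valued labels are often replaced by spurious values, and some inputs are affected more than others. A symmetric regression loss cancels this corruption when its distribution is known and its rate is constant. We show that learning is possible without either condition. In our model, the label is $f^*(x)+\xi$ with probability $a(x)$, where $\xi$ is independent of $x$. Otherwise it is drawn from an input-dependent mixture of a fixed number $k$ of distributions. These distributions, their weights, the law of $\xi$ and the function $a$ are all unknown, and we only require $\E a(x)\ge\alpha>0$. Assume known bounds on the scales of $f^*$ and $\xi$ and on the density of $f^*(x)$. We reduce the recovery of $f^*$ on the uncorrupted inputs, up to an additive constant, to polynomially many minimizations of the regression unhinged loss. For kernel predictors this gives a dimension-free polynomial-time algorithm. For linear regression in $\R^d$, with isotropic sub-Gaussian inputs whose projections have bounded densities and with a signal of constant order, we recover the slope to any accuracy $\varepsilon$ in time polynomial in $d$, $1/\alpha$ and $1/\varepsilon$. If $k=1$ and $a\ge\alpha$ everywhere, $O(d/(\alpha\varepsilon)^2)+d\cdot\mathrm{poly}(\log d,1/\alpha)$ examples suffice. For $\alpha\le1/2$, the first term is optimal even when the corruption process is known.
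\end{abstract}

\section{Introduction}

Large data sets contain labels that were never measured on the input they are attached to. Records are mismatched, sensors return default values, and annotators answer at random. Symmetric loss functions address this problem in classification. Their sum over the labels is constant, so uniformly random labels do not change the minimizers of the risk (Ghosh et al., 2017).

Lemire Paquin, Chaib-Draa and Gigu\`ere (2026) showed that every loss has a symmetric component, unique up to constants. Their Appendix F carries this idea to regression. If labels are replaced at a constant rate by draws from a known distribution $q$, then $L(z,y)-\int L(z,y')\,dq(y')$ has the same risk minimizers on clean and on corrupted data. For the squared error and a centered $q$, one obtains the \emph{regression unhinged loss} $-zy$.

This leaves open whether the clean regression function can actually be learned. There are three obstacles. First, $q$ is rarely known, and a loss that is symmetric for every $q$ does not depend on the prediction, as one sees by taking $q$ to be a point mass. Second, the corruption rate usually depends on the input, and it may equal one on entire regions. Third, smooth convex symmetric losses are affine when $q$ has a positive density (Lemire Paquin et al., 2026). Minimizing them returns a centroid of the data, which in general is not the regression function.

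We overcome all three obstacles. We assume that the noise on clean labels is additive and independent of the input, that corrupted labels come from mixtures of $k$ unknown distributions, and that $f^*(x)$ has a bounded density (Section \ref{assumptions}). The number $k$ is fixed, and bounds on the scales involved are known. We prove the following results.

\begin{enumerate}
\item[i)] A symmetric loss can be selected from corrupted data alone (Section \ref{sym}). We construct a finite-dimensional family of affine losses in which \emph{every} member that fits the data determines $f^*$ on the uncorrupted inputs, up to an additive constant.
\item[ii)] The regression unhinged loss can be boosted to arbitrary accuracy, in the same sense, for any positive fraction of clean labels (Section \ref{boost}). The base learner has to compete with $1,f^*,\dots,(f^*)^{k+1}$. For kernel predictors the whole procedure takes polynomial time, and its sample size does not depend on the dimension. The degree of the polynomial must grow with $k$.
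\item[iii)] Consider linear predictors, with isotropic sub-Gaussian inputs whose projections have bounded densities and with a signal of constant order (Section \ref{linear}).
\begin{enumerate}
\item[a)] The slope is recovered in polynomial time, even if an arbitrary rule based on $x$ selects $99\%$ of the labels for corruption. For $k=1$, the sample size is nearly linear in the dimension.
\item[b)] If every input keeps its label with probability at least $\alpha$, the error is $O(\sqrt{d/n}/\alpha)$ once $n$ exceeds a polynomial threshold. This is the minimax rate for $\alpha\le1/2$.
\end{enumerate}
\end{enumerate}
Appendix \ref{proofs} contains every proof.

\section{Related work}

The unhinged loss is due to van Rooyen et al. (2015). In binary classification, replacing labels by uniform ones at an input-dependent rate gives Massart noise. Learning halfspaces to optimal error under this noise requires superpolynomially many statistical queries (Chen et al., 2020). Our results show that regression with a continuously distributed target behaves differently.

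Earlier work on robust linear regression limits the corruption in other ways. With oblivious outliers, an arbitrary perturbation independent of the inputs is added to the labels, and consistent estimation is possible even when most labels are affected (Suggala et al., 2019). The optimal error is then of order $\sqrt{d/n}/\alpha$ (d'Orsi et al., 2021). In that model the corrupted positions cannot depend on $x$. Other works allow adversarial values, but corrupt each label with probability below one half (Diakonikolas, Park and Tzamos, 2021; Diakonikolas et al., 2026). List-decodable regression tolerates an arbitrary corrupted majority, at the price of returning a list and of a running time $d^{\mathrm{poly}(1/\alpha)}$ (Karmalkar et al., 2019; Raghavendra and Yau, 2020). A cost of this form is necessary for statistical query algorithms (Diakonikolas, Kane, Pensia, Pittas and Stewart, 2021). We leave the corrupted positions free, restrict the corrupted values to $k$ unknown sources, and obtain a single estimate in time polynomial in $1/\alpha$.

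Our model is also a mixture of regressions. Bordes et al. (2013) treat constant weights with one known component, and Huang and Yao (2012) treat smooth weights with Gaussian components. Makkuva et al. (2019) transform the labels to remove the effect of a softmax gate when the inputs are Gaussian. The closest statistical work is that of Kitamura and Laage (2018). They prove nonparametric identification of mixtures of regressions under conditions on the transforms of the component laws, including a result for unrestricted input-dependent weights, and they give an estimator based on local smoothing. The identifiability of such mixtures is therefore not our discovery. We contribute a stable form of identification that uses a fixed number of frequencies, and algorithms that need no regularity of the weights. To our knowledge, no polynomial-time guarantee in high dimension was known for this model, even for $k=1$.

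Three ingredients come from elsewhere. Removing unknown mixture weights by a projection is the idea of functional differencing (Bonhomme, 2012). Comparing consecutive Fourier coefficients is the idea behind ESPRIT (Roy and Kailath, 1989). Our partition is built by the multicalibration procedure of H\'ebert-Johnson et al. (2018), with the guarantee stated through covariances as in Gopalan et al. (2022). Globus-Harris et al. (2023) use multicalibration to learn the conditional mean of the observed label under a weak learning assumption. Here that conditional mean involves the arbitrary function $a$, and we never learn it.

\section{Assumptions on the corrupted distribution}
\label{assumptions}

Fix an integer $k\ge1$ and put $D=8k+1$. Inputs are drawn from a distribution $P$ on a measurable space $\mathcal X$.

\begin{de}
The labels have a corruption of rank $k$ if the law of $y$ given $x$ is
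\begin{equation}\label{model}
a(x)\,\mathrm{Law}\big(f^*(x)+\xi\big)+\sum_{l=1}^k b_l(x)\,q_l .
\end{equation}
Here $q_1,\dots,q_k$ are distributions on $\R$, the law of $\xi$ does not depend on $x$, and $a,b_1,\dots,b_k$ are nonnegative measurable functions with sum $1$. The clean marginal is the distribution $d\nu=a\,dP/\E a$.
\end{de}

The learner receives independent examples from \eqref{model}. No moment or smoothness condition is placed on the $q_l$. Write $g_j=\E e^{ij\xi}$. We use the following assumptions.
\begin{enumerate}
\item[(A1)] $\E a(x)\ge\alpha>0$.
\item[(A2)] $|f^*|\le1$, and $|g_j-1|\le1/10$ for $1\le j\le D$.
\item[(A3)] Under $P$, the variable $f^*(x)$ has a density bounded by $\kappa\ge1$.
\end{enumerate}
Assumption (A2) is a choice of units. If $|f^*|\le B$ and $\Pr(|\xi|\le B)\ge0.99$, it holds after dividing the labels by $40DB$. The signal-to-noise ratio then enters through $\kappa$.

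\begin{rem}
A constant can be moved from $f^*$ to $\xi$, and the values of $f^*$ where $a=0$ do not affect the data. We therefore aim to recover $f^*$ under $\nu$, up to a constant. Some condition like (A3) is needed even for this. Take $\mathcal X=\{1,2\}$, $\xi=0$, $a(1)=1/2$ and $a(2)=1$. The choices $(0,0,\delta_1)$ and $(1,0,\delta_0)$ for $(f^*(1),f^*(2),q_1)$ produce the same data.
\end{rem}

The letter $K$ denotes constants that depend only on $k$ and may change from line to line. In Section \ref{linear} and its proofs they may also depend on the parameter $\Lambda$ defined there. We write $A\lesssim B$ for $A\le KB$. The norm $\|p\|$ of a polynomial is the Euclidean norm of its coefficients, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. Running times count arithmetic operations.

\section{Symmetrization without knowing the corruption}
\label{sym}

\subsection{A family of affine losses}

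Put $t=t(x)=e^{if^*(x)}$. A prediction will be a complex number $u$ that is meant to approximate $t$. For $\lambda\in\C^D$, consider the vector of losses
\[
L_\lambda(u,y)=\big(\lambda_je^{i(j+1)y}-u\,e^{ijy}\big)_{j=0}^{D-1}.
\]
Let $\hat q_l(j)=\int e^{ijy}dq_l(y)$. Let $V_\lambda\subset\C^D$ be the span of the $2k$ vectors $(\hat q_l(j))_j$ and $(\lambda_j\hat q_l(j+1))_j$. From \eqref{model},
\begin{equation}\label{cond}
\E[L_\lambda(u,y)\mid x]\ \in\ a(x)\big(g_jt^j(\rho_jt-u)\big)_{j=0}^{D-1}+V_\lambda,
\qquad \rho_j=\lambda_j\frac{g_{j+1}}{g_j}.
\end{equation}
Say that $c\in\C^D$ \emph{annihilates} a subspace if $c^Tv=0$ for every $v$ in it. If $c$ annihilates $V_\lambda$, then $c^TL_\lambda(u,y)$ has mean zero under every $q_l$, whatever $u$ is. It is thus an affine loss that satisfies the continuous symmetry condition of Lemire Paquin et al. (2026) for all mixtures of the $q_l$ at once.

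Let $\mathcal P$ be the set of orthogonal projections of $\C^D$ whose kernel has dimension $2k$. Put $\lambda_j^*=g_j/g_{j+1}$, and fix $\Pi^*\in\mathcal P$ whose kernel contains $V_{\lambda^*}$. Then \eqref{cond} gives
\begin{equation}\label{truth}
\Pi^*\,\E[L_{\lambda^*}(t(x),y)\mid x]=0 .
\end{equation}
The weights $a$ and $b_l$ do not appear in this equation. What remains unknown is the pair $(\lambda^*,\Pi^*)$, whose dimension depends only on $k$.

\subsection{Every solution gives the regression function}

The learner has to search over pairs $(\lambda,\Pi)$, so we must understand the wrong pairs. Our first observation is that every pair contains two truly symmetric losses, one of which is a derivative of the other. For a vector $c$, let $\dot c=(jc_j)_j$. For a polynomial $p$, let $\dot p(t)=tp'(t)$.

\begin{lem}\label{common}
Assume the bound on the $g_j$ in (A2). For every $\lambda\in\C^D$ and $\Pi\in\mathcal P$, there is $c$ with $\|c\|\le2$ such that both $c$ and $\dot c$ annihilate $V_\lambda+\ker\Pi$, and such that $p(t)=\sum_jc_jg_jt^j$ has norm $1$. With $s(t)=\sum_j\rho_jc_jg_jt^j$, we have for all $u$
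\[
\E[c^TL_\lambda(u,y)\mid x]=a\,\big(ts(t)-up(t)\big),\qquad
\E[\dot c^TL_\lambda(u,y)\mid x]=a\,\big(t\dot s(t)-u\dot p(t)\big).
\]
\end{lem}

The learner does not need to find $c$. Since $c^TL_\lambda=c^T\Pi L_\lambda$, and likewise for $\dot c$, controlling $\Pi L_\lambda$ controls both losses. If both conditional means vanish, then $u/t=s/p=\dot s/\dot p$, which forces $s/p$ to be constant. The next lemma makes this quantitative.

\begin{lem}\label{wronskian}
Let $\nu'$ be a distribution on $\mathcal X$, and let $0<\sigma\le1$ satisfy $\nu'(|t-z|\le\sigma)\le1/(8D)$ whenever $|z|=1$. Let $p$ and $s$ be polynomials of degree less than $D$ with $\|p\|=1$, and put $\gamma=\sum_js_j\bar p_j$. Then every measurable $v:\mathcal X\to\C$ satisfies
\[
\|s-\gamma p\|+\|p(t)(v-\gamma)\|_{\nu'}\lesssim\sigma^{-2D}\Big(\|s(t)-vp(t)\|_{\nu'}+\|\dot s(t)-v\dot p(t)\|_{\nu'}\Big).
\]
\end{lem}

\begin{prop}\label{ident}
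Assume (A1)--(A3). Let $\lambda\in\C^D$, $\Pi\in\mathcal P$ and a measurable $u:\mathcal X\to\C$ satisfy $\Pi\,\E[L_\lambda(u(x),y)\mid x]=0$ almost surely. Then $u=\gamma e^{if^*}$ holds $\nu$-almost surely, for some constant $\gamma$.
\end{prop}

\section{Boosting the regression unhinged loss}
\label{boost}

Proposition \ref{ident} involves conditional means given $x$. These cannot be estimated, since the weights in \eqref{model} are arbitrary functions. We show that averages over the cells of a small partition are enough, and that the unhinged loss can find the partition.

\begin{de}
An unhinged learner with accuracy $\zeta$ receives independent copies of a pair $(x,\tilde y)$, where $x\sim P$, $\tilde y\in[-1,1]$ and the joint law is otherwise arbitrary. Except with a prescribed failure probability, it returns $h:\mathcal X\to[-1,1]$ such that
\[
\E[-\tilde y\,h(x)]\le\min_{0\le m\le k+1}\E[-\tilde y\,f^*(x)^m]+\zeta .
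\]
\end{de}

\begin{thm}\label{main}
Assume (A1)--(A3), let $\varepsilon,\delta\in(0,1/2)$, and put $T=(\kappa/(\alpha\varepsilon))^K$. There is an algorithm that, given $k,\alpha,\kappa,\varepsilon,\delta$, returns $\hat h:\mathcal X\to[-\pi,\pi]$ such that, with probability at least $1-\delta$,
\[
\|\hat h-f^*-\theta\|_\nu^2\le\varepsilon\qquad\text{for some constant }\theta\in[-1,1].
\]
It makes at most $T$ calls to an unhinged learner with accuracy $1/T$ and failure probability $\delta/T$, and it draws at most $T\log(1/\delta)$ further examples. Apart from these calls, it uses a number of operations and of evaluations of the returned functions that is polynomial in $T$ and in the total number of examples.
\end{thm}

If $a\ge\alpha$ everywhere, then $P\le\nu/\alpha$, so the theorem also bounds the error under $P$.

\subsection{The algorithm}

For $S\subset\mathcal X$ with $P(S)>0$, let $\E_S$ denote expectation given $x\in S$. Define
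\[
\tau_S=\max_{j\le D,\ m\le k+1}\big|\E_S[e^{ijy}f^*(x)^m]-\E_S[e^{ijy}]\,\E_S[f^*(x)^m]\big| ,
\]
where $j$ and $m$ range over nonnegative integers. The first step builds a partition on which these covariances are small.

\begin{lem}\label{partition}
Let $\tau\in(0,1/2)$. With $\tau^{-K}$ calls to an unhinged learner with accuracy $\tau^K$ and failure probability $\delta\tau^K$, and with $\tau^{-K}\log(1/\delta)$ further examples, one can construct a partition of $\mathcal X$ into $N\lesssim\tau^{-4D}$ cells. With probability at least $1-\delta/2$, it satisfies $\sum_SP(S)\tau_S\le40\tau$.
\end{lem}

The second step assigns one prediction $u_S$ to each cell. It minimizes, over a grid, an empirical version of
\begin{equation}\label{J}
J(\lambda,\Pi,u)=\sum_SP(S)\,\big\|\Pi\,\E_SL_\lambda(u_S,y)\big\|,
\qquad |\lambda_j-1|\le\tfrac14,\quad\Pi\in\mathcal P,\quad|u_S|\le8 .
\end{equation}
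For fixed $(\lambda,\Pi)$, the cells are treated separately. The output is $\hat h(x)=\Arg u_S$ for $x\in S$, where $\Arg$ is the principal argument and $\Arg0=0$.

The next lemma connects the two steps. If a few powers of $f^*$ are nearly uncorrelated with the label features on a cell, then the clean examples in that cell have $f^*(x)$ concentrated near $k+1$ values. On those values, every smooth function agrees with a polynomial of low degree.

\begin{lem}\label{cell}
Assume (A2). Let $F:[-1,1]\to\C$ be smooth, with its derivatives of orders $0,\dots,k+1$ bounded by $M$. For every cell $S$, there is a number $m_S(F)$ with $|m_S(F)|\le8M$ and the following property. If $\varphi(y)=\sum_{j=0}^D\varphi_je^{ijy}$ has mean zero under every $q_l$, then
\[
\big|\E_S[F(f^*(x))\varphi(y)]-m_S(F)\,\E_S\varphi(y)\big|\lesssim M\sqrt{\tau_S}\,\max_j|\varphi_j| .
\]
\end{lem}

\subsection{Kernel predictors and other classes}

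For a kernel class, the unhinged learner is a centroid computation.

\begin{coro}\label{kernel}
Assume (A1)--(A3), and let $f^*(x)=\langle w^*,\psi(x)\rangle$ in a separable Hilbert space, with $\|w^*\|\le1$ and $\|\psi(x)\|\le1$. Then the guarantee of Theorem \ref{main} is achieved with a number of examples, operations and kernel evaluations that is polynomial in $\kappa$, $1/\alpha$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{coro}

Theorem \ref{main} applies equally to a class of neural networks that contains $f^*$, whenever the unhinged risk can be minimized over the first $k+1$ powers of its members. We make no claim about the cost of that minimization.

The degree of the polynomial in Corollary \ref{kernel} has to grow at least linearly with $k$.

\begin{prop}\label{rank}
For every $k$ there is $\alpha>0$ with the following property. For every $\kappa\ge1$, any algorithm that achieves the guarantee of Corollary \ref{kernel} with $\varepsilon=1/(16\kappa^2)$ and $\delta=1/3$ needs at least $\kappa^k/K$ examples, even in dimension one.
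\end{prop}

\section{The optimal rate for linear predictors}
\label{linear}

We now let $f^*(x)=w^*\cdot x$ on $\R^d$, with any intercept included in $\xi$. We replace (A2) and (A3) by the following assumption, for a constant $\Lambda\ge1$.
\begin{enumerate}
\item[(L)] The input is centered and has identity covariance. For every unit vector $v$, the variable $v\cdot x$ has sub-Gaussian norm at most $\Lambda$ and a density bounded by $\Lambda$. Moreover, $1/\Lambda\le\|w^*\|\le\Lambda$ and $\Pr(|\xi|\le\Lambda)\ge0.99$.
\end{enumerate}

\begin{thm}\label{lin}
Assume (A1) and (L), and let $\varepsilon,\delta\in(0,1/2)$. Put $\beta=\alpha$ if $a\ge\alpha$ everywhere, and $\beta=\alpha^K$ otherwise. There is an algorithm that, given $k,\Lambda,\alpha,\beta,\varepsilon,\delta$, returns $\hat w$ with $\|\hat w-w^*\|\le\varepsilon$ with probability at least $1-\delta$. It uses
\[
n\lesssim\frac{d+\log(1/\delta)}{\beta^2\varepsilon^2}+n_1,
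\qquad
n_1=\begin{cases}d\,\big(\log(2d/\delta)/\alpha\big)^K&\text{if }k=1,\\[1mm]
\big(d\log(2/\delta)/\alpha\big)^K&\text{if }k>1,\end{cases}
\]
examples, and its running time is polynomial in this bound.
\end{thm}

The algorithm starts from the output of Theorem \ref{main} and repeatedly solves a linearization of \eqref{truth}. The rate $n^{-1/2}$ comes from the linear dependence on the residuals in Lemma \ref{wronskian}. When $a\ge\alpha$ everywhere, the leading term matches the following lower bound, in which only the slope is unknown.

\begin{prop}\label{lower}
Let $x\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal N(0,1)$, $k=1$ and $a\equiv\alpha\le1/2$, and let $q_1$ be the standard Cauchy law. Let $\varepsilon\le1/16$. Any estimator that satisfies $\|\hat w-w^*\|\le\varepsilon$ with probability at least $2/3$ whenever $1/2\le\|w^*\|\le3/2$ needs $\Omega(d/(\alpha\varepsilon)^2)$ examples.
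\end{prop}

\section{Discussion of results}

In the linear setting with $a\ge\alpha$, ignorance of the corruption process costs only a constant factor in the leading term of the sample size. The proof of Lemma \ref{wronskian} also shows where regression departs from classification. A polynomial of low degree that is small on most values of $e^{if^*(x)}$ must have small coefficients. This fails when the target takes only a few values.

The results have limits. The noise on clean labels must not depend on the input. The grid search over $(\lambda,\Pi)$ makes the exponents large, so the algorithms are not practical as stated. We have not determined the best power of $\alpha$ when only $\E a\ge\alpha$ is assumed, nor the best dependence of $n_1$ on $d$ when $k>1$.

\section{Conclusion}

Symmetrization in regression does not require the corruption distribution to be known. Under a corruption of fixed rank, with independent additive noise and a target of bounded density, suitable symmetric losses can be selected from the corrupted data. Repeated minimization of the regression unhinged loss then recovers the regression function on the uncorrupted inputs, up to a constant, from any positive fraction of clean labels. Under the assumptions above, this takes polynomial time for kernel and linear predictors.

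\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

S. Bonhomme. Functional differencing. \emph{Econometrica}, 2012.

L. Bordes, I. Kojadinovic and P. Vandekerkhove. Semiparametric estimation of a two-component mixture of linear regressions in which one component is known. \emph{Electronic Journal of Statistics}, 2013.

S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.

I. Diakonikolas, C. Gao, D. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

I. Diakonikolas, D. Kane, A. Pensia, T. Pittas and A. Stewart. Statistical query lower bounds for list-decodable linear regression. \emph{NeurIPS}, 2021.

I. Diakonikolas, J. Park and C. Tzamos. ReLU regression with Massart noise. \emph{NeurIPS}, 2021.

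T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. \emph{ICML}, 2021.

A. Ghosh, H. Kumar and P. S. Sastry. Robust loss functions under label noise for deep neural networks. \emph{AAAI}, 2017.

I. Globus-Harris, D. Harrison, M. Kearns, A. Roth and J. Sorrell. Multicalibration as boosting for regression. \emph{ICML}, 2023.

P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. \emph{ITCS}, 2022.

\'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

M. Huang and W. Yao. Mixture of regression models with varying mixing proportions: a semiparametric approach. \emph{JASA}, 2012.

S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.

Y. Kitamura and L. Laage. Nonparametric analysis of finite mixtures. arXiv preprint, 2018.

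A. Lemire Paquin, B. Chaib-Draa and P. Gigu\`ere. Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347, 2026.

A. Makkuva, S. Oh, S. Kannan and P. Viswanath. Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. \emph{ICML}, 2019.

P. Raghavendra and M. Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.

R. Roy and T. Kailath. ESPRIT: estimation of signal parameters via rotational invariance techniques. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 1989.

A. Suggala, K. Bhatia, P. Ravikumar and P. Jain. Adaptive hard thresholding for near-optimal consistent robust regression. \emph{COLT}, 2019.

B. van Rooyen, A. Menon and R. Williamson. Learning with symmetric label noise: the importance of being unhinged. \emph{NeurIPS}, 2015.

R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
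\endgroup

\appendix
\section{Proofs}
\label{proofs}

Throughout, $\mu=f^*(x)$, so that $t=e^{i\mu}$. We begin with an elementary fact about polynomials.

\begin{lem}\label{poly}
Let $I$ be the interval $[-1,1]$ or the unit circle, and let $Q$ be a polynomial of degree at most $m$. There are $z_1,\dots,z_m\in I$ such that $|Q(z)|\ge8^{-m}\|Q\|\prod_j|z-z_j|$ for all $z\in I$. Consequently, for every distribution $\nu'$ on $\mathcal X$ and every $\sigma>0$,
\begin{equation}\label{anti}
\nu'\big(|Q(t)|<(\sigma/8)^m\|Q\|\big)\le m\sup_{|z|=1}\nu'(|t-z|\le\sigma).
\end{equation}
\end{lem}

\noindent\textbf{Proof:} Assume $Q\ne0$ and write $Q(z)=A\prod_{j\le m'}(z-\omega_j)$. Then $\|Q\|\le|A|\,2^{m'}\prod_j\max(1,|\omega_j|)$. Let $z_j$ be a point of $I$ nearest to $\omega_j$, and let $z\in I$. If $|\omega_j|\le2$, we use $|z-z_j|\le2|z-\omega_j|$. If $|\omega_j|>2$, we use $|z-\omega_j|\ge|\omega_j|/2$ and $|z-z_j|\le2$. In both cases
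\[
|z-\omega_j|\ge\tfrac14\max(1,|\omega_j|)\,|z-z_j| .
\]
Multiply these inequalities, and choose the remaining $m-m'$ points arbitrarily in $I$. Inequality \eqref{anti} follows by a union bound. $\blacksquare$

\subsection{Proofs for Section \ref{sym}}

\pf{Lemma \ref{common}} The space $V_\lambda+\ker\Pi$ has dimension at most $4k$. Asking that $c$ and $\dot c$ annihilate it imposes at most $8k<D$ linear conditions on $c$. Take a nonzero solution and scale it so that $\|p\|=1$. Since $|g_j|\ge0.9$, we have $\|c\|\le2$. Both identities follow from \eqref{cond}. $\blacksquare$

\pf{Lemma \ref{wronskian}} Let $\mathcal E$ be the sum of the two residual norms on the right-hand side. Consider the polynomial $W(p,s)=p\dot s-s\dot p$, which has degree at most $2D$. Pointwise,
\[
W(p,s)(t)=p(t)\big(\dot s(t)-v\dot p(t)\big)-\dot p(t)\big(s(t)-vp(t)\big).
\]
Hence $\|W(p,s)(t)\|_{\nu'}\lesssim\mathcal E$. By \eqref{anti}, we have $|W(p,s)(t)|\ge(\sigma/8)^{2D}\|W(p,s)\|$ with $\nu'$-probability at least $3/4$. It follows that $\|W(p,s)\|\lesssim\sigma^{-2D}\mathcal E$.

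The polynomial $W(p,s_0)=tp^2(s_0/p)'$ vanishes identically only if $s_0$ is a multiple of $p$. So $\|W(p,s_0)\|$ is positive on the compact set of orthonormal pairs $(p,s_0)$ of degree less than $D$, and its minimum there depends only on $D$. The polynomial $s-\gamma p$ is orthogonal to $p$, and $W(p,s)=W(p,s-\gamma p)$. Therefore
\[
\|s-\gamma p\|\lesssim\|W(p,s)\|\lesssim\sigma^{-2D}\mathcal E .
\]
The identity $p(t)(v-\gamma)=(s-\gamma p)(t)-(s(t)-vp(t))$ bounds the other term. $\blacksquare$

\pf{Proposition \ref{ident}} For $|z|=1$, the set of $\mu\in[-1,1]$ with $|e^{i\mu}-z|\le\sigma$ has length at most $\pi\sigma$. Hence
\begin{equation}\label{arc}
\nu(|t-z|\le\sigma)\le\pi\kappa\sigma/\alpha ,
\end{equation}
and Lemma \ref{wronskian} applies to $\nu$ with $\sigma_0=\alpha/(8\pi D\kappa)$. Take $p$ and $s$ from Lemma \ref{common}, and put $v=u/t$. Both residuals vanish $\nu$-almost surely, so $p(t)(v-\gamma)=0$. By (A3), $p(t)\ne0$ almost surely. $\blacksquare$

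\subsection{Proofs for Section \ref{boost}}

\pf{Lemma \ref{partition}} Let $Y=(\cos jy,\sin jy)_{j=1}^D\in[-1,1]^{2D}$. Fix a grid of $[-1,1]$ with spacing at most $\tau^2$ and $O(\tau^{-2})$ points, including the endpoints. Let $N\lesssim\tau^{-4D}$ be the size of the product grid, and put $\zeta=\tau/N$. We maintain a function $\hat Y$ from $\mathcal X$ to the product grid, initially constant. The cells are its level sets.

In each round, consider every cell $S$, coordinate $l$ and sign $\epsilon=\pm1$. Call the learner with accuracy $\zeta$ on fresh examples labeled by
\[
\tilde y=\tfrac12\,\epsilon\,\mathbf 1_S(x)\big(Y_l-\hat Y_l(x)\big),
\]
and let $h$ be its output. Use more fresh examples to estimate $A=\E[\tilde yh]-\tau P(S)$ to within $\zeta$. Stop if all the estimates are below $2\zeta$. Otherwise pick a triple $(S,l,\epsilon)$ whose estimate is at least $2\zeta$. On $S$, replace $\hat Y_l$ by $\hat Y_l+\epsilon\tau h$, clipped to $[-1,1]$ and rounded to the grid.

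Suppose that all calls and estimates succeed. The chosen triple then has $A\ge\zeta$. Before clipping, the update changes $\E\|Y-\hat Y\|^2$ by at most
\[
-4\tau\E[\tilde yh]+\tau^2P(S)\le-4\tau\zeta-3\tau^2P(S).
\]
Clipping does not increase this quantity, and rounding adds at most $2\tau^2P(S)$. Since $0\le\E\|Y-\hat Y\|^2\le8D$, there are at most $2D/(\tau\zeta)$ updates, and we halt in any case if this number is exceeded. Hoeffding's inequality and a union bound give the stated resources and probability.

At the end, $A<3\zeta$ for all triples. By the guarantee of the learner, used with both signs,
\[
\big|\E[\mathbf 1_S(Y_l-\hat Y_l)\mu^m]\big|\le2\tau P(S)+8\zeta\qquad(0\le m\le k+1).
\]
Since $\hat Y$ is constant on $S$, the product of $P(S)$ and the covariance of $Y_l$ and $\mu^m$ on $S$ equals
\[
\E[\mathbf 1_S(Y_l-\hat Y_l)\mu^m]-\E[\mathbf 1_S(Y_l-\hat Y_l)]\,\E_S\mu^m .
\]
Adding real and imaginary parts gives $P(S)\tau_S\le8\tau P(S)+32\zeta$. Now sum over the cells. $\blacksquare$

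\pf{Lemma \ref{cell}} Real polynomials of degree at most $k+1$ form a space of dimension $k+2$. So one of them, $Q$, has $\|Q\|=1$ and
\[
\E_S[aQ(\mu)]=\E_S[b_1Q(\mu)]=\dots=\E_S[b_kQ(\mu)]=0 .
\]
Summing these equations gives $\E_SQ(\mu)=0$. Hence $|\E_S[Q(\mu)e^{ijy}]|\lesssim\tau_S$ for $0\le j\le D$. By \eqref{model} and the choice of $Q$, this expectation equals $g_j\E_S[aQ(\mu)e^{ij\mu}]$. Dividing by $g_j$ and taking conjugates, we get
\begin{equation}\label{fourier}
|\E_S[aQ(\mu)e^{ij\mu}]|\lesssim\tau_S\qquad(|j|\le D).
\end{equation}

Write $Q(\mu)=Q_0(\mu)\prod_\omega(\mu-\omega)$, where $\omega$ runs over the roots of $Q$ in $[-1,1]$ with multiplicity. After changing the sign of $Q$ if needed, $Q_0>0$ on $[-1,1]$. Dividing by $\mu-\omega$ with $|\omega|\le1$ multiplies the norm of a polynomial by at most $K$, so $Q_0\lesssim1$ on $[-1,1]$.

Let $H(\mu)=\prod_\omega\sin(\mu-\omega)$. This is a trigonometric polynomial of degree at most $k+1\le D$, with bounded coefficients. Since $z\sin z\ge0.4z^2$ for $|z|\le2$, we have on $[-1,1]$
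\[
Q^2\lesssim Q_0\prod_\omega(\mu-\omega)^2\lesssim QH .
\]
By \eqref{fourier}, $\E_S[aQ(\mu)^2]\lesssim\tau_S$. The Cauchy--Schwarz inequality then gives $\E_S[a|Q(\mu)|]\lesssim\sqrt{\tau_S}$.

Lemma \ref{poly} provides $z_1,\dots,z_{k+1}\in[-1,1]$ with $\prod_j|\mu-z_j|\lesssim|Q(\mu)|$. Let $F_0$ be the Hermite interpolant of $F$ at these nodes, which has degree at most $k$. For $j\le k+1$, the divided differences of $F$ of order $j$ are bounded by $M/j!$. Newton's formula therefore gives, on $[-1,1]$,
\[
\|F_0\|\lesssim M,\qquad|F_0|\le e^2M\le8M,\qquad|F-F_0|\lesssim M|Q| .
\]

Put $m_S(F)=\E_SF_0(\mu)$, and scale $\varphi$ so that $\max_j|\varphi_j|\le1$. Since $\varphi$ has mean zero under each $q_l$, we have $|\E[\varphi(y)\mid x]|\lesssim a(x)$. Thus
\[
|\E_S[(F-F_0)(\mu)\varphi(y)]|\lesssim M\,\E_S[a|Q(\mu)|]\lesssim M\sqrt{\tau_S}.
\]
By the definition of $\tau_S$, we also have $|\E_S[F_0(\mu)\varphi(y)]-m_S(F)\E_S\varphi(y)|\lesssim M\tau_S$. Since $\tau_S\le2$, the lemma follows. $\blacksquare$

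\pf{Theorem \ref{main}} Apply Lemma \ref{partition} with a value of $\tau$ chosen below. By Jensen's inequality, $\sum_SP(S)\sqrt{\tau_S}\lesssim\sqrt\tau$.

Use fresh examples to estimate every $\E[\mathbf 1_Se^{ijy}]$, $0\le j\le D$, to within $\tau/N$, with total failure probability $\delta/2$. This determines $J$ to within $K\tau$, uniformly on the domain in \eqref{J}. The function $J$ is $K$-Lipschitz in $\lambda$, in $\Pi$, and in $u$ for the maximum norm. Minimize the estimate over grids of mesh $\tau$ for $\lambda$, $\Pi$ and each $u_S$. This takes $\tau^{-K}$ operations and returns a point where $J\le\min J+K\tau$.

\emph{The minimum is small.} By (A2), $|\lambda_j^*-1|\le2/9$. Put $u_S=m_S(F)$ for $F(\mu)=e^{i\mu}$, so that $|u_S|\le8$. Each coordinate of $\Pi^*L_{\lambda^*}(u,y)$ has the form $\varphi_1(y)-u\varphi_0(y)$. Here $\varphi_0$ has bounded coefficients and mean zero under every $q_l$. By \eqref{truth}, $\E_S\varphi_1=\E_S[t\varphi_0]$. Lemma \ref{cell} gives $|\E_S\varphi_1-u_S\E_S\varphi_0|\lesssim\sqrt{\tau_S}$. Hence $\min J\lesssim\sqrt\tau$.

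\emph{Every near-minimizer is accurate.} Let $(\lambda,\Pi,u)$ be the point returned, so that $J\lesssim\sqrt\tau$. Take $c,p,s$ from Lemma \ref{common}. On a cell $S$, put
\[
\varphi(y)=c^TL_\lambda(u_S,y),\qquad R=ts(t)-u_Sp(t).
\]
The function $\varphi$ has bounded coefficients and mean zero under every $q_l$, and $\E[\varphi\mid x]=aR$. As a function of $\mu$, the conjugate $\bar R$ has derivatives of orders $0,\dots,k+1$ bounded by $K$. Lemma \ref{cell} with $F=\bar R$ gives
\[
\E_S[a|R|^2]\lesssim|\E_S\varphi|+\sqrt{\tau_S}\lesssim\|\Pi\,\E_SL_\lambda(u_S,y)\|+\sqrt{\tau_S},
\]
where the second step uses $c^T=c^T\Pi$. Summing over the cells yields $\E[a|R|^2]\lesssim\sqrt\tau$. The same argument applies to $\dot c$.

Write $u(x)=u_S$ for $x\in S$. Lemma \ref{wronskian}, with $v=u/t$ and $\sigma_0=\alpha/(8\pi D\kappa)$, now gives
\[
\|p(t)(u-\gamma t)\|_\nu^2\lesssim\sigma_0^{-4D}\sqrt\tau/\alpha,\qquad\gamma=\sum_j\rho_j|p_j|^2 .
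\]
We have $|\rho_j-1|\le\frac54\cdot\frac{11}9-1<0.6$. Hence $|\gamma-1|<0.6$ and $|u-\gamma t|\le10$. Split according to whether $|p(t)|\ge(\sigma/8)^D$, and use \eqref{anti} and \eqref{arc}. For every $\sigma>0$, this gives
\begin{equation}\label{final}
\|u-\gamma t\|_\nu^2\lesssim\frac{\kappa\sigma}\alpha+\sigma^{-2D}\sigma_0^{-4D}\frac{\sqrt\tau}\alpha .
\end{equation}

Put $\theta=\Arg\gamma$, so that $|\theta|\le0.65$. The point $\gamma t$ has modulus at least $0.4$ and argument $\mu+\theta\in[-1.65,1.65]$. It is therefore at distance at least $1/3$ from $(-\infty,0]$. It follows that $|\Arg u-\mu-\theta|\lesssim|u-\gamma t|$ for every $u\in\C$. In \eqref{final}, choose $\sigma=\alpha\varepsilon/(K\kappa)$, and then $\tau=(\alpha\varepsilon/\kappa)^K$ with $K$ large enough. This proves the error bound, and all resources are as stated. $\blacksquare$

\pf{Corollary \ref{kernel}} For $0\le m\le k+1$, let $M_m=\E[\tilde y\,\psi(x)^{\otimes m}]$, and let $\hat M_m$ be its average over $n$ examples. We have $\E\|\hat M_m-M_m\|\le n^{-1/2}$. By the bounded differences inequality, $n=K\zeta^{-2}\log(1/\delta)$ examples make all these errors at most $\zeta/2$ with probability at least $1-\delta$.

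Choose $m$ that maximizes $\|\hat M_m\|$. Return $h(x)=\langle\hat M_m,\psi(x)^{\otimes m}\rangle/\|\hat M_m\|$, or $h=0$ if $\hat M_m=0$. Then $|h|\le1$, and for every $m'\le k+1$,
\[
\E[\tilde yh]\ge\|\hat M_m\|-\zeta/2\ge\|M_{m'}\|-\zeta\ge\E[\tilde yf^*(x)^{m'}]-\zeta .
\]
Only powers of the kernel are needed to compute $h$. Apply Theorem \ref{main} with this learner. $\blacksquare$

\pf{Proposition \ref{rank}} Let $x$ be uniform on $[-1,1]$, put $r=1/(2\kappa)$, and consider the two targets $f^*(x)=\pm rx$. Let $\xi$ be a centered Gaussian with standard deviation $1/(10D)$, and let $G_z$ be the law of $z+\xi$. Then (A2) and (A3) hold.

Let $z_l=r(2l/k-1)$ for $1\le l\le k$, and let $\ell_l$ be the Lagrange polynomials of these nodes. They sum to $1$, and they are bounded on $[-r,r]$ by a constant $K_0\ge1$ that depends only on $k$. Set
\[
q_l=G_{z_l},\qquad a\equiv\alpha=\frac1{kK_0},\qquad b_l(x)=\frac1k-\alpha\,\ell_l(f^*(x))\ge0 .
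\]
The law of $y$ given $x$ is then
\[
\frac1k\sum_lG_{z_l}+\alpha\Big(G_\mu-\sum_l\ell_l(\mu)G_{z_l}\Big).
\]
The $k$-th derivative of the Gaussian density is integrable, so the interpolation error in parentheses has total variation at most $Kr^k$. The two models are thus within $Kr^k$ in total variation. Distinguishing them with probability $2/3$ takes at least $r^{-k}/K$ examples.

The difference of the two targets has variance $4r^2/3>4\varepsilon$. So no function is within squared error $\varepsilon$ of both up to constants, and a successful algorithm distinguishes the two models. $\blacksquare$

\subsection{Proofs for Section \ref{linear}}

Until the end of the proof of Theorem \ref{lin}, we assume (A1) and (L), and we divide the labels by $40D\Lambda$. This changes $\varepsilon$ by a constant factor. In the new units, $|g_j-1|\le1/10$ and $1/K\le\|w^*\|\le1$. The variable $\mu=w^*\cdot x$ may be unbounded, which does not affect Lemmas \ref{common} and \ref{wronskian}.

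\begin{lem}\label{coercive}
Let $p$ and $s$ have degree less than $D$, with $\|p\|=1$, and let $v\in\R^d$. Then
\[
\beta\,(\|s\|+\|v\|)^2\lesssim\E\Big[a\,|s(t)-i(v\cdot x)p(t)|^2+a\,|\dot s(t)-i(v\cdot x)\dot p(t)|^2\Big].
\]
\end{lem}

\noindent\textbf{Proof:} Put $(\nu',\alpha')=(P,1)$ if $a\ge\alpha$ everywhere, and $(\nu',\alpha')=(\nu,\alpha)$ otherwise. In both cases $a\,dP\ge\alpha\,d\nu'$ and $\nu'\le P/\alpha'$. Let $\mathcal E$ be the sum of the $L^2(\nu')$ norms of the two residuals. It suffices to show that $\|s\|+\|v\|\lesssim\alpha'^{-K}\mathcal E$.

The variable $\mu$ has bounded density and bounded variance. Hence $P(|t-z|\le\sigma)\lesssim M^{-2}+M\sigma$ for every $M\ge1$. The choice $M=\sigma^{-1/3}$ makes this bound $K\sigma^{2/3}$. So Lemma \ref{wronskian} applies with $\sigma=\alpha'^{3/2}/K$, and it gives
\[
\|s-\gamma p\|+\|p(t)Z\|_{\nu'}\lesssim\alpha'^{-K}\mathcal E,\qquad Z=i\,v\cdot x-\gamma .
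\]

By the density bound and Chebyshev's inequality, the inequalities
\[
|Z|\ge\frac{\alpha'\|v\|}{16\Lambda}\qquad\text{and}\qquad|v\cdot x|\le\sqrt{8/\alpha'}\,\|v\|
\]
each fail with $P$-probability at most $\alpha'/8$. When both hold, the bound $|\gamma|\le|Z|+|v\cdot x|$ gives $\|v\|+|\gamma|\lesssim\alpha'^{-3/2}|Z|$. By \eqref{anti}, we also have $|p(t)|\ge(\sigma/8)^{2D}$ with $\nu'$-probability at least $3/4$. All three events occur with $\nu'$-probability at least $1/2$. Hence $\|v\|+|\gamma|\lesssim\alpha'^{-K}\mathcal E$. Finally, $\|s\|\le\|s-\gamma p\|+|\gamma|$. $\blacksquare$

\medskip
The next lemma describes one refinement step. Its starting point need not be linear, and it only has to be accurate on clean examples.

\begin{lem}\label{refine}
Suppose we are given $B\ge0$, $r\le\beta/K$, and a function $h$ such that $h(x)$ has sub-Gaussian norm $\lesssim1+B$. Suppose that for some $|\theta|\le B$, the error $\eta(x)=h(x)-w^*\cdot x-\theta$ satisfies $\E[a\eta^4]\le r^4$. Let $0<\Delta\le1$. From $K(d+\log(1/\delta))/\Delta^2$ fresh examples, in time polynomial in this number and in $B$, one can compute $w$ with $\|w\|\le1$ such that, with probability at least $1-\delta$,
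\[
\|w-w^*\|\lesssim\Xi/\beta,\qquad\text{where }\ \Xi=r^2+Br+(1+B)\Delta .
\]
\end{lem}

\noindent\textbf{Proof:} Let $\tilde x=(1,x)$, and define the linearized prediction
\[
u_w(x)=e^{ih(x)}\big(1+i(w\cdot x-h(x))\big).
\]
Let $\Psi(w,\lambda,\Pi)$ be the collection of matrices
\[
\E\big[e^{-ilh(x)}\,\Pi L_\lambda(u_w(x),y)\,\tilde x^T\big],\qquad l=1,\dots,D,
\]
measured in the Euclidean norm of all its entries. We minimize the norm of its empirical version over $\|w\|\le1$ and over grids of mesh $\Delta$ for $|\lambda_j|\le2(1+B)$ and $\Pi\in\mathcal P$. For each grid point this is a least squares problem on a ball, which we solve to accuracy $\Delta$.

\emph{Sampling error.} The rows of $\Psi$ are linear combinations of at most $K$ quantities of the forms $\E[\chi\tilde x]$, $\E[\chi h\tilde x]$ and $\E[\chi\tilde xx^T]w$, where each $\chi$ is a fixed function of $(x,y)$ with modulus $1$. The coefficients of the first form are $\lesssim1+B$, and the others are $\lesssim1$. Products of two sub-Gaussian variables are sub-exponential. We apply Bernstein's inequality together with a union bound over $1/4$-nets of the unit spheres (Vershynin, 2018, Sections 2.8 and 4.4). With probability at least $1-\delta$, the vectors $\E[\chi\tilde x]$ and, in operator norm, the matrices $\E[\chi\tilde xx^T]$ are estimated to within $\Delta$, and the vectors $\E[\chi h\tilde x]$ to within $(1+B)\Delta$. So $\Psi$ is estimated to within $K(1+B)\Delta$, uniformly in its arguments. Moreover, $\Psi$ is $K(1+B)$-Lipschitz in $(\lambda,\Pi)$.

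\emph{Linearization error.} Put $v=w-w^*$ and $z=e^{i\theta}(1-i\theta)$. We have $u_w/t=e^{i\theta}e^{i\eta}(1+i\,v\cdot x-i\theta-i\eta)$. Since $|e^{i\eta}(1-i\eta)-1|\le\eta^2$ and $|e^{i\eta}-1|\le|\eta|$,
\begin{equation}\label{linz}
u_w/t=z+ie^{i\theta}\,v\cdot x+\mathrm{err},\qquad|\mathrm{err}|\le\eta^2+B|\eta|+|v\cdot x|\,|\eta| .
\end{equation}
Note also that $\E[a\eta^2]\le r^2$.

\emph{The minimum is small.} Take $w=w^*$, $\lambda=z\lambda^*$ and $\Pi=\Pi^*$. Then $V_\lambda=V_{\lambda^*}$ and $\rho_j=z$. By \eqref{cond} and \eqref{linz}, the conditional mean of $\Pi L_\lambda$ given $x$ has norm $\lesssim a(\eta^2+B|\eta|)$. The coordinates of $\tilde x$ are orthonormal in $L^2(P)$, so Bessel's inequality gives $\|\Psi\|\lesssim r^2+Br$. Hence the point $(w,\lambda,\Pi)$ that we compute satisfies $\|\Psi\|\lesssim\Xi$.

\emph{The computed point is accurate.} Take $c,p,s$ from Lemma \ref{common} for this point, and define
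\[
s_0=e^{-i\theta}(s-zp),\qquad R(\omega,x)=s_0(\omega)-i(v\cdot x)p(\omega),\qquad N=\|s_0\|+\|v\| .
\]
By Lemma \ref{common} and \eqref{linz},
\begin{equation}\label{mean}
\E[c^TL_\lambda(u_w(x),y)\mid x]=a\,t\,\big(e^{i\theta}R(t,x)-p(t)\,\mathrm{err}\big).
\end{equation}
Let $\hat t=e^{i(h-\theta)}=te^{i\eta}$, and let $Z(x)$ be the complex conjugate of $\hat t\,e^{i\theta}R(\hat t,x)$. It is a linear combination of the coordinates of $e^{-ilh}\tilde x$, $1\le l\le D$, with coefficient vector of norm $\lesssim N$. Since $c^T=c^T\Pi$,
\[
\big|\E[Z(x)\,c^TL_\lambda(u_w(x),y)]\big|\lesssim N\,\Xi .
\]
Put $M(x)=\|s_0\|+|v\cdot x|$, so that $\E M^4\lesssim N^4$. Both $|Z|$ and $|R(t,x)|$ are $\lesssim M$. Moreover, $Z$ differs from the conjugate of $te^{i\theta}R(t,x)$ by $\lesssim|\eta|M$. Inserting \eqref{mean} and applying the Cauchy--Schwarz inequality, we obtain
\[
\E[a|R(t,x)|^2]\lesssim N\Xi+\E\big[a\big(M^2|\eta|+M\eta^2+BM|\eta|\big)\big]\lesssim N\Xi+rN^2 .
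\]
The same argument with $\dot c$ gives the same bound for $\dot s_0(t)-i(v\cdot x)\dot p(t)$. By Lemma \ref{coercive}, $\beta N^2\lesssim N\Xi+rN^2$. Since $r\le\beta/K$, the last term can be absorbed on the left. Hence $\|v\|\le N\lesssim\Xi/\beta$. $\blacksquare$

\pf{Theorem \ref{lin}} We first find a starting point for Lemma \ref{refine}, and then iterate that lemma.

\emph{Truncation.} Let $B_0=K_0\log(2d/(\alpha\delta))$. If $k=1$, put $B=B_0$ and $A=\{|w^*\cdot x|\le B\}$. If $k>1$, put $B=\sqrt d\,B_0$ and $A=\{\|x\|\le B\}$. In both cases $P(A^c)\le2d\,e^{-B_0^2/K}$. By taking $K_0$ large, we make this bound smaller than any prescribed fixed power of $\alpha\delta/(2dB)$.

Let $P'=P(\,\cdot\mid A)$. Under $P'$, the labels $y/B$ satisfy (A1)--(A3) with $\alpha/2$ in place of $\alpha$ and with $\kappa\lesssim B$. Put $r=\beta^2/(K_1B)$ for a large constant $K_1$. We apply Theorem \ref{main} under $P'$ with target error $r^4/(KB^4)$, so that $T\lesssim(B/\alpha)^K$.

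\emph{The unhinged learner.} If $k>1$, use the learner of Corollary \ref{kernel} with $\psi(x)=x/B$, clipping its output to $[-1,1]$ outside $A$.

If $k=1$, estimate $\E\tilde y$, $\E[\tilde yx]$ and $\E[\tilde yxx^T]$. The input is still sub-Gaussian under $P'$. As in Lemma \ref{refine}, $KT^2(d+\log(T/\delta))$ examples give accuracy $1/(4T)$ in Euclidean and operator norm. Maximize the empirical correlation with $\tilde y$ over the functions $1$, $v\cdot x/B$ and $(v\cdot x/B)^2$ with $\|v\|\le1$. This requires one centroid and one top eigenvector. Return the maximizer clipped to $[-1,1]$. Clipping changes its population correlation by at most $Ke^{-B^2/K}\le1/(4T)$. Since $\|w^*\|\le1$, this is an unhinged learner with accuracy $1/T$.

\emph{The starting point.} In both cases the total number of examples is $\lesssim n_1$. With probability at least $1-\delta/8$, all of them fall in $A$ when they are drawn from $P$. So we may run the algorithm on the actual data, with failure probability $\delta/8$ under $P'$.

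Let $h=B\hat h$, so that $|h|\le\pi B$. Theorem \ref{main} provides $|\theta|\le B$ such that $\eta=h-w^*\cdot x-\theta$ satisfies $\E[a\eta^2\mathbf 1_A]\le r^4/(KB^2)$. On $A$ we have $|\eta|\le6B$. Outside $A$ we have $\E[\eta^4\mathbf 1_{A^c}]\lesssim B^4P(A^c)^{1/2}$. Hence $\E[a\eta^4]\le r^4$.

Apply Lemma \ref{refine} with $\Delta=r$ and failure probability $\delta/4$, which takes $\lesssim n_1$ examples. It returns $w_0$ with $\|w_0-w^*\|\le\varepsilon_0:=\beta/K_2$. The constant $K_2$ can be made as large as we wish by increasing $K_1$.

\emph{Iteration.} Let $\varepsilon_j=2^{-j}\varepsilon_0$, and let $j^*$ be the first index with $\varepsilon_{j^*}\le\varepsilon$. For $j<j^*$, suppose that $\|w_j-w^*\|\le\varepsilon_j$. Apply Lemma \ref{refine} with $h(x)=w_j\cdot x$, $B=\theta=0$, $r=K\varepsilon_j$, $\Delta=\beta\varepsilon_j/K_2$ and failure probability $\delta2^{j-j^*-1}$. For $K_2$ large enough, the result satisfies
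\[
\|w_{j+1}-w^*\|\le\frac K\beta\Big(\varepsilon_j^2+\frac{\beta\varepsilon_j}{K_2}\Big)\le\frac{2K}{K_2}\,\varepsilon_j\le\varepsilon_{j+1}.
\]
These steps fail with total probability at most $\delta/2$. They use
\[
\lesssim\sum_{j<j^*}\frac{d+\log(1/\delta)+j^*-j}{\beta^2\varepsilon_j^2}\lesssim\frac{d+\log(1/\delta)}{\beta^2\varepsilon^2}
\]
examples. Return $\hat w=w_{j^*}$, converted back to the original units. $\blacksquare$

\pf{Proposition \ref{lower}} Let $P_w$ be the law of $(x,y)$ when the slope is $w$, and let $\phi$ be the standard Gaussian density. The conditional density of $y$ is at least $1/(2\pi(1+y^2))$. We bound the Kullback--Leibler divergence by the $\chi^2$ divergence. For $\|w\|,\|w'\|\le3/2$, with $\mu=w\cdot x$ and $\mu'=w'\cdot x$, this gives
\begin{align*}
\mathrm{KL}(P_w\,\|\,P_{w'})&\le2\pi\alpha^2\,\E\int\big(\phi(y-\mu)-\phi(y-\mu')\big)^2(1+y^2)\,dy\\
&\lesssim\alpha^2\,\E\big[(\mu-\mu')^2(1+\mu^2+\mu'^2)\big]\lesssim\alpha^2\|w-w'\|^2 .
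\end{align*}
The second step writes the difference as an integral of $\phi'$ and applies the Cauchy--Schwarz inequality.

By a volume comparison, the ball of radius $8\varepsilon$ around a unit vector contains $4^d$ points at mutual distances greater than $2\varepsilon$. Their norms lie in $[1/2,3/2]$, and a successful estimator identifies the true one among them with probability at least $2/3$. Fano's inequality gives
\[
\frac13\ge1-\frac{Kn\alpha^2\varepsilon^2+\log2}{d\log4}\ge\frac12-\frac{Kn\alpha^2\varepsilon^2}{d\log4}.
\]
Hence $n=\Omega(d/(\alpha\varepsilon)^2)$. $\blacksquare$

\end{document}
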